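\documentclass[a4paper,10pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm2e}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title{Sketched finite elements at arbitrary contrast}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many element coefficients must be read in order to solve an elliptic finite element model to the accuracy of a reduced basis. Given reduced spaces of dimension at most $\rho$ for the solution and for the equilibrated flux, we construct an adaptive randomised algorithm that reads $\mathcal{O}(\rho\log\rho)$ coefficients on average. The coefficients may be arbitrary positive definite tensors, and the count does not depend on their contrast, on the mesh or on a tolerance. The root mean square error, in the $H^1$ seminorm weighted by the smallest coefficient value, is at most three times the joint best approximation error of the two spaces. The same bound holds in the energy norm for a reconstructed gradient, whose evaluation on an element needs one further read. Adaptivity is essential: on a family of resistor networks, every non-adaptive method with such an $H^1$ guarantee needs $\Omega(\rho^2)$ reads. A nearly linear count persists for nonlinear monotone laws that are well conditioned within each element, whereas general strongly convex laws need $\Theta(\rho^2)$ reads for an error bound in terms of the duality gap. The results concern the number of reads. Between reads, the adaptive algorithm solves semidefinite programs whose size is independent of the mesh.
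\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Projection onto $\rho$ basis functions makes a finite element system small, but forming the small system still requires a visit to every element whenever the coefficient changes. Lung, Wu, Kamilis and Polydorides \cite{LWKP} proposed to visit only a random sample, drawn from the leverage scores of the projected Laplacian. With $15\rho\log(15\rho)\beta^{-1}\varepsilon^{-2}$ samples, their relative sketching error is with high probability at most $\sqrt{\kappa}\,\varepsilon/(1-\varepsilon)$, where $\kappa$ is the condition number of the reduced matrix. The factor $\beta$ measures the mismatch between the Laplacian scores and the true ones. On fine meshes $\beta^{-1}$ can be of the order of the contrast $p_{\max}/p_{\min}$. It is argued heuristically in \cite{LWKP} that this factor is harmless, and it remains in the recent variance-reduced method of \cite{PWNVW}. This leaves a basic question. Can a model be solved to the accuracy of its reduced spaces from about $\rho\log\rho$ elements, whatever the coefficient?

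In model reduction, the selection of a few elements is known as hyper-reduction. Empirical interpolation \cite{BMNP} approximates the coefficient in a linear space, and its error has to be small compared with the ellipticity constant. Empirical quadrature rules \cite{FACC,HCF,YP} have positive weights fitted to training integrands. In sampled least squares, $\mathcal{O}(\rho\log\rho)$ or even $\mathcal{O}(\rho)$ samples give a quasi-optimal fit with no tolerance parameter \cite{CM,CP}. Those results assume a known design matrix, while here the unknown coefficient is part of that matrix. Indeed, at unbounded contrast no small sample can approximate the reduced stiffness matrix, because one unread element may dominate it.

We show that the answer is nevertheless positive, provided that the flux is reduced along with the solution. Let $\cE$ be the joint best approximation error, in the energy norms, of two spaces of dimension at most $\rho$, one for the solution $u$ and one for the equilibrated flux. Our main result, Theorem \ref{thm:main}, gives an algorithm that reads $\mathcal{O}(\rho\log\rho)$ coefficients on average and achieves
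\[
p_{\min}\,\E\int_\Omega|\nabla(u-\hat u)|^2\le 9\cE^2,
\qquad
\E\int_\Omega(\nabla u-\hat g)^Tp\,(\nabla u-\hat g)\le 9\cE^2 .
\]
Here $\hat u$ is the reduced solution, and $\hat g$ is a gradient field that can be evaluated on any element by reading the coefficient of that element. The constants are absolute, and nothing is assumed about the size, smoothness or anisotropy of $p$. We know of no earlier quasi-optimal method whose sample size is nearly linear in $\rho$ and independent of the contrast.

In the algebraic setting of the theorem, which includes resistor networks, the count is optimal up to the logarithm and the flux space cannot be omitted. Moreover, any method that chooses its sample before seeing the coefficient, as those of \cite{LWKP,PWNVW} and all precomputed quadrature rules do, needs $\Omega(\rho^2)$ reads in the worst case for the first bound. This order is attained.

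The idea is to stop approximating the true reduced matrix. We sample the constitutive residual of Prager and Synge \cite{PS}, which has been used to certify reduced models in \cite{KRB}; a related stress residual is subsampled in \cite{EW}. This residual defines a stable least squares problem for \emph{every} coefficient. It is therefore enough that the sampled matrix dominates the full matrix of \emph{some} coefficient, which may be far from the true one, and this can be verified without reading anything else. To achieve it we build on the observation of Cohen et al.\ \cite{CLMMPS} that an oblivious sample captures a large part of any matrix, and on the reweighting scheme of Clarkson \cite{Clarkson}. Accounting for unqueried items in this way is similar in spirit to the active learning method of \cite{KLMZ}.

Section \ref{sec:fem} sets up the finite element system and the residual. Section \ref{sec:sketch} introduces the sketched problem and the lemmas on which it rests. Section \ref{sec:alg} gives the algorithm, the main theorem and the nonlinear extensions. Section \ref{sec:lower} proves the lower bounds.

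\subsection{Notation}
We write $[k]=\{1,\dots,k\}$ and $\one$ for a vector of ones. The Euclidean and spectral norms are $\|\cdot\|$, the nuclear norm is $\|\cdot\|_*$, and $\|x\|_Q^2=x^TQx$. For matrices, $\langle S,M\rangle=\tr(S^TM)$, and $\preceq$ is the semidefinite order on symmetric matrices. Expectations refer to all offline and online random choices, for a fixed coefficient. Constants implied by $\mathcal{O}$ are absolute. We assume exact arithmetic and exact solution of convex programs.

\section{Galerkin finite element method preliminaries}\label{sec:fem}

Let $-\nabla\cdot p\nabla u=f$ in $\Omega\subset\R^d$ with $u=0$ on $\partial\Omega$, where $p$ takes symmetric positive definite values. Discretise with linear elements $\Omega_1,\dots,\Omega_k$ and $n$ interior nodes. Let $P_\ell$ be the average of $p$ on $\Omega_\ell$, and let $D_\ell\in\R^{d\times n}$ map nodal values to $|\Omega_\ell|^{1/2}$ times the gradient on $\Omega_\ell$. Stacking the $D_\ell$ into $D$ and putting $P=\mathrm{diag}(P_1,\dots,P_k)$, the Galerkin equations are
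\begin{equation}\label{eq:fem}
\sigma=PDu,\qquad D^T\sigma=b .
\end{equation}
We call $\sigma$ the flux and $J=b^Tu=\|Du\|_P^2$ the compliance. The $H^1$ seminorm of $v$ is $\|Dv\|$ and its energy norm is $\|Dv\|_P$.

From now on we use only the form \eqref{eq:fem}. Thus $D\in\R^{kd\times n}$ is any matrix of full column rank, $b\neq0$, and the $P_\ell\succ0$ are arbitrary. This also covers resistor networks ($d=1$), linear elasticity, and higher order elements with $\ell$ running over quadrature points. The data $D$ and $b$ are known offline. \emph{Reading} element $\ell$ returns $P_\ell$. The algorithm has no other information on $P$, not even its extreme eigenvalues $p_{\min}$ and $p_{\max}$.

\subsection{The constitutive residual}

Let $\rho\ge2$. We are given reduced spaces
\[
\cS=\mathrm{range}(\Psi)\neq\{0\},\qquad \cF=\sigma_0+\mathrm{range}(\Phi),\qquad D^T\sigma_0=b,\quad D^T\Phi=0,
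\]
where $\Psi$ and $\Phi$ have full column rank and at most $\rho$ columns each. For instance, $\rho$ snapshots supply both: take the span of their solutions and the affine hull of their fluxes. The best approximation error is
\begin{equation}\label{eq:best}
\cE^2=\min_{v\in\cS}\|D(u-v)\|_P^2+\min_{\tau\in\cF}\|\sigma-\tau\|_{P^{-1}}^2 ,
\end{equation}
and we denote the minimisers by $v_*$ and $\tau_*$.

We use coordinates $z=(r,s,\zeta)\in\R^m$, where $2\le m\le2\rho+1$, and define
\[
Xz=D\Psi r,\qquad Yz=\Phi s+\zeta\sigma_0 .
\]
Since $b\neq0$, the equations $Xz=Yz=0$ imply $z=0$. Let $\cZ_0$ and $\cZ_1$ be the sets on which $\zeta=0$ and $\zeta=1$, and let $z_*\in\cZ_1$ represent $(v_*,\tau_*)$. With $X_\ell,Y_\ell$ the row blocks of $X,Y$ and $Q\succ0$ a $d\times d$ matrix, put
\[
G_\ell(Q)=X_\ell^TQX_\ell+Y_\ell^TQ^{-1}Y_\ell,\quad
E_\ell=X_\ell^TY_\ell+Y_\ell^TX_\ell,\quad
H_\ell(Q)=G_\ell(Q)-E_\ell .
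\]
For weights $\omega\in[0,\infty)^k$ and a family $Q=(Q_\ell)$ we abbreviate $G[\omega,Q]=\sum_\ell\omega_\ell G_\ell(Q_\ell)$, and likewise $H[\omega,Q]$ and $E[\omega]$.

\begin{lemma}\label{lem:basic}
The following hold.
\begin{enumerate}
\item[(i)] $(Xz)^TYz'=\zeta'\,b^T\Psi r$. In particular $z^TE[\one]z=0$ for $z\in\cZ_0$.
\item[(ii)] For $z\in\cZ_1$ we have $z^TH[\one,P]z=\|Xz-Du\|_P^2+\|Yz-\sigma\|^2_{P^{-1}}$. The minimum over $\cZ_1$ is $\cE^2$ and is attained at $z_*$.
\item[(iii)] $\pm E_\ell\preceq G_\ell(Q)$, and $G_\ell$, $H_\ell$ are convex in $Q$ with respect to $\preceq$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $D^TYz'=\zeta'b$. We also have
\[
z^T(G_\ell(Q)\pm E_\ell)z=\|Q^{1/2}X_\ell z\pm Q^{-1/2}Y_\ell z\|^2 .
\]
Together with the operator convexity of the inverse, this gives (iii). For (ii), which is the identity of \cite{PS}, write $PXz-Yz=P(Xz-Du)-(Yz-\sigma)$. The cross term vanishes because $D^T(Yz-\sigma)=0$.
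\end{proof}

\section{An adaptive sketched formulation}\label{sec:sketch}

Given sparse weights $\omega$, our sketched problem is
\begin{equation}\label{eq:sketch}
\hat z=\arg\min_{z\in\cZ_1}z^TH[\omega,P]z,\qquad \hat u=\Psi\hat r,\quad\hat\sigma=Y\hat z .
\end{equation}
It involves only the elements with $\omega_\ell>0$. These will be chosen from a list prepared offline. We call $\nu\in[0,\infty)^k$ a \emph{pool} if
\begin{equation}\label{eq:pool}
\sum_\ell\nu_\ell X_\ell^TX_\ell=X^TX,\quad
\sum_\ell\nu_\ell X_\ell^TY_\ell=X^TY,\quad
\sum_\ell\nu_\ell Y_\ell^TY_\ell=Y^TY .
\end{equation}
These conditions do not involve $P$. Small unbiased pools come from a random form of Carath\'eodory's theorem, as in balanced sampling \cite{DT}.

\begin{lemma}\label{lem:pool}
For any $\xi\in(0,\infty)^k$ there is a random pool $\nu$ with at most $m^2$ non-zero entries such that $\E\nu=\one$ and $\xi^T\nu=\xi^T\one$.
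\end{lemma}

\begin{proof}
The matrices $X$ and $Y$ act on disjoint coordinates, so \eqref{eq:pool} consists of at most $m(m+1)/2$ linear equations. Together with $\xi^T\nu=\xi^T\one$ and $\nu\ge0$ they define a bounded polytope containing $\one$. Each vertex has at most $m(m+1)/2+1\le m^2$ non-zero entries. Write $\one$ as a convex combination of vertices, and draw a vertex with these probabilities.
\end{proof}

A \emph{surrogate} is a family of symmetric matrices $\bar P_\ell$, indexed by the support of $\nu$, with spectra in $[p_{\min},p_{\max}]$. By \eqref{eq:pool}, every surrogate satisfies
\begin{equation}\label{eq:M}
M\doteq G[\nu,\bar P]\succeq p_{\min}X^TX+p_{\max}^{-1}Y^TY\succ0 .
\end{equation}
The next lemma takes the place of the usual subspace embedding. It does not require $\bar P$ to be close to $P$.

\begin{lemma}\label{lem:dom}
Let $\nu$ be a pool and $\bar P$ a surrogate with $H[\nu,\bar P]\preceq H[\omega,P]$. Then \eqref{eq:sketch} has a unique solution. With $e=\hat z-z_*$ and $h=z_*^TH[\omega,P]z_*$,
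\[
e^TMe\le h,\qquad z_*^TMz_*\le h+2J .
\]
\end{lemma}

\begin{proof}
We have $E[\nu]=E[\one]$, and hence $M\preceq H[\omega,P]+E[\one]$. By Lemma \ref{lem:basic}(i), the form $H[\omega,P]$ dominates $M$ on $\cZ_0$, which gives existence and uniqueness. Since $e\in\cZ_0$, optimality gives $e^TH[\omega,P]\hat z=0$. Therefore $h\ge e^TH[\omega,P]e\ge e^TMe$. Finally $z_*^TE[\one]z_*=2b^Tv_*$, and Galerkin orthogonality gives
\begin{equation}\label{eq:gal}
b^Tv_*=J-\|D(u-v_*)\|_P^2\in[J-\cE^2,J].
\end{equation}
This proves the second bound.
\end{proof}

To find a surrogate we use the fact that $\mathcal{O}(m)$ samples from \emph{any} distribution dominate most of a matrix sum, where `most' is measured by that distribution. For rank one summands, and with a further factor $\log m$, this follows from the reweighting theorem of \cite{CLMMPS}. We give a direct proof for arbitrary rank.

\begin{lemma}\label{lem:round}
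Let $B_1,\dots,B_K\succeq0$ be $m\times m$ matrices and $q$ a positive probability vector. Draw $i_1,\dots,i_c$ independently from $q$, and let $\hat B=c^{-1}\sum_jB_{i_j}/q_{i_j}$. Then
\[
\E\,\min\Bigl\{\sum_\ell q_\ell(1-w_\ell)\;:\;w\in[0,1]^K,\ \sum_\ell w_\ell B_\ell\preceq\hat B\Bigr\}=\mathcal{O}\bigl((m/c)^{1/4}\bigr).
\]
\end{lemma}

\begin{proof}
Introduce a multiplier $S\succeq0$ for the matrix constraint, and put $s_\ell=\langle S,B_\ell\rangle/q_\ell$. Since $[0,1]^K$ is compact, the minimax theorem shows that the minimum equals
\begin{equation}\label{eq:dual}
\sup_{S\succeq0}\Bigl(\sum_\ell q_\ell\min(1,s_\ell)-\langle S,\hat B\rangle\Bigr).
\end{equation}
Consider the sets $\{\ell:z^TB_\ell z>yq_\ell\}$ for $(z,y)\in\R^{m+1}$. Membership is decided by one quadratic inequality in $m+1$ parameters, so this family has VC dimension $\mathcal{O}(m)$ \cite{GJ}. Let $\Delta$ be the largest difference, over the family, between the $q$-measure and the empirical measure of the sample. For a family of VC dimension $V$ one has $\E\Delta=\mathcal{O}(\sqrt{V/c})$ \cite[Theorem 8.3.23]{Vershynin}. Hence $\E\Delta=\mathcal{O}(\sqrt{m/c})$.

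Integrate these differences against $\exp(-y)\,\mathrm{d}y$ on $(0,\infty)$, and use $1-\exp(-x)\le x$ on the sample. For all $z$ we obtain
\[
\sum_\ell q_\ell\bigl(1-\exp(-z^TB_\ell z/q_\ell)\bigr)\le z^T\hat Bz+\Delta .
\]
Now average over a centred Gaussian $z$ with covariance $\lambda S$, where $\lambda>0$. The average of the exponential is
\[
\det\bigl(I+2\lambda S^{1/2}B_\ell S^{1/2}/q_\ell\bigr)^{-1/2}
\le(1+2\lambda s_\ell)^{-1/2}\le1-\lambda\min(1,s_\ell)+\tfrac32\lambda^2 .
\]
Thus \eqref{eq:dual} is at most $\frac32\lambda+\Delta/\lambda$. Take $\lambda=(m/c)^{1/4}$.
\end{proof}

The remainder of this section is needed only for the energy norm estimate. It extends a surrogate from the pool to the whole mesh by an explicit formula. For $d\times d$ matrices $U,V\succeq0$ let
\[
F(U,V)=\inf_{Q\succ0}\bigl(\tr(QU)+\tr(Q^{-1}V)\bigr).
\]
We use the following standard facts \cite{Bhatia,BJL}. If $U=LL^T$ and $V=RR^T$, then $F(U,V)=2\|L^TR\|_*$. If $U,V\succ0$, the infimum is attained at the matrix geometric mean
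\[
U^{-1}\#V=U^{-1/2}(U^{1/2}VU^{1/2})^{1/2}U^{-1/2}.
\]
The mean $\#$ is monotone, and homogeneous of degree $1/2$, in each argument. For $S\succeq0$ put
\[
N[\nu,S]=\sum_\ell\nu_\ell F(X_\ell SX_\ell^T,Y_\ell SY_\ell^T)=2\sum_\ell\nu_\ell\|S^{1/2}X_\ell^TY_\ell S^{1/2}\|_* .
\]
We call a pool \emph{fine} if $|N[\nu,S]-N[\one,S]|\le N[\nu,S]/(12m)$ for all $S\succeq0$. Such pools are obtained by the sampling and net argument of \cite{Schechtman}.

\begin{lemma}\label{lem:fine}
There is a random fine pool with $m^{\mathcal{O}(1)}$ non-zero entries and $\E\nu_\ell\le16/15$ for all $\ell$.
\end{lemma}

\begin{proof}
Let $T_\ell=X_\ell^TY_\ell$. The vectors $(\langle Z,T_\ell\rangle)_{\ell\in[k]}$, $Z\in\R^{m\times m}$, form a space of dimension at most $m^2/4$. By Auerbach's lemma it has a basis $(f^j)$ with $\|f^j\|_1=1$ and $\max_j|\alpha_j|\le\|\sum_j\alpha_jf^j\|_1$ for all $\alpha$. Put $\xi_\ell=1/k+\sum_j|f^j_\ell|$. Then $\xi^T\one\le m^2$, and $|f_\ell|\le\xi_\ell\|f\|_1$ for every $f$ in the space.

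For a linear map $\cL$ on $\R^{m\times m}$ define the seminorm $|\cL|_\nu=\sum_\ell\nu_\ell\|\cL T_\ell\|_*$. Given $\ell$, choose $\|Z\|\le1$ with $\langle Z,\cL T_\ell\rangle=\|\cL T_\ell\|_*$. The preceding bound applied to $f_i=\langle Z,\cL T_i\rangle$ gives $\|\cL T_\ell\|_*\le\xi_\ell|\cL|_\one$. The pool of Lemma \ref{lem:pool} therefore satisfies
\begin{equation}\label{eq:range}
0\le|\cL|_\nu\le m^2|\cL|_\one,\qquad\E|\cL|_\nu=|\cL|_\one .
\end{equation}
Now let $\nu$ be the average of $n_0$ independent copies. It is a pool and it satisfies \eqref{eq:range}. Put $\varepsilon=1/(30m)$. Modulo its null space, the unit sphere of $|\cdot|_\one$ has an $\varepsilon/m^2$-net of at most $(3m^2/\varepsilon)^{m^4}$ points. At each of them, Hoeffding's inequality bounds the probability of $\bigl||\cL|_\nu-1\bigr|>\varepsilon$ by $2\exp(-2n_0\varepsilon^2/m^4)$. For some $n_0=m^{\mathcal{O}(1)}$, no such event occurs with probability at least $15/16$.

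In that case \eqref{eq:range} gives $\bigl||\cL|_\nu-|\cL|_\one\bigr|\le2\varepsilon|\cL|_\one$ for all $\cL$. Since $2\varepsilon/(1-2\varepsilon)\le1/(12m)$, the choice $\cL T=2S^{1/2}TS^{1/2}$ shows that $\nu$ is fine. Conditioning on this case increases $\E\nu_\ell$ by a factor of at most $16/15$.
\end{proof}

\begin{proposition}\label{prop:ext}
Let $\nu$ be a fine pool, $\bar P$ a surrogate and $M=G[\nu,\bar P]$. The concave function
\begin{equation}\label{eq:logdet}
S\mapsto N[\nu,S]-2\langle S,M\rangle+\log\det S
\end{equation}
has a maximiser $S\succ0$. For $\ell\in[k]$ put $U_\ell=X_\ell SX_\ell^T$, $V_\ell=Y_\ell SY_\ell^T$ and
\begin{equation}\label{eq:ext}
\tilde P_\ell=(U_\ell+\delta_\ell I)^{-1}\#(V_\ell+\delta_\ell I),\qquad
\delta_\ell=\bigl(8k(2d+\tr U_\ell+\tr V_\ell)\bigr)^{-2}.
\end{equation}
Then $G[\one,\tilde P]\preceq3M$.
\end{proposition}

\begin{proof}
The function $N[\nu,\cdot]$ is continuous, concave, monotone and homogeneous of degree one. Taking $Q=\bar P_\ell$ in the definition of $F$ gives $N[\nu,S]\le\langle S,M\rangle$. Since $M\succ0$, a maximiser exists. Stationarity along the ray through it gives $2\langle S,M\rangle=N[\nu,S]+m$, so $N[\nu,S]\le m$.

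Fix $z$ with $z^TS^{-1}z=1$, and let $S'=S+zz^T$. Then $S'\preceq2S$ and $\det S'=2\det S$. Maximality gives $N[\nu,S']-N[\nu,S]\le2z^TMz-\log2$. Since $\nu$ is fine and $N[\nu,S]+N[\nu,S']\le3m$,
\begin{equation}\label{eq:incr}
N[\one,S']-N[\one,S]\le2z^TMz-\log2+\tfrac14 .
\end{equation}

Let $U'_\ell,V'_\ell$ be defined from $S'$. Write $F_\ell=F(U_\ell+\delta_\ell I,V_\ell+\delta_\ell I)$ and $F'_\ell=F(U'_\ell+\delta_\ell I,V'_\ell+\delta_\ell I)$. The nuclear norm formula with $L=(U^{1/2}\,|\,\sqrt\delta I)$ and $R=(V^{1/2}\,|\,\sqrt\delta I)$ gives, for $\delta\le1$,
\begin{align*}
0\le F(U+\delta I,V+\delta I)-F(U,V)&\le2\sqrt\delta\,(\tr U^{1/2}+\tr V^{1/2}+d)\\
&\le2\sqrt\delta\,\bigl(2d+\tfrac12\tr(U+V)\bigr).
\end{align*}
For $\delta=\delta_\ell$ this is at most $1/(4k)$ at both $(U_\ell,V_\ell)$ and $(U'_\ell,V'_\ell)$. As $\log2>1/2$, \eqref{eq:incr} yields $\sum_\ell(F'_\ell-F_\ell)\le2z^TMz$.

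Let $Q_\ell$ attain the infimum in $F'_\ell$. Using it as a competitor in $F_\ell$ gives $F'_\ell-F_\ell\ge z^TG_\ell(Q_\ell)z$. Each argument of $F'_\ell$ lies between one and two times the corresponding argument of $F_\ell$. Monotonicity of the geometric mean therefore gives $2^{-1/2}\tilde P_\ell\preceq Q_\ell\preceq2^{1/2}\tilde P_\ell$, so that $G_\ell(\tilde P_\ell)\preceq\sqrt2\,G_\ell(Q_\ell)$. Summing, $z^TG[\one,\tilde P]z\le2\sqrt2\,z^TMz$. The claim follows by homogeneity in $z$.
\end{proof}

\section{Complexity and error analysis}\label{sec:alg}

Algorithm \ref{alg:main} works in rounds. In each round it reads $c=c_0m$ elements, where $c_0$ is a sufficiently large absolute integer. It then invents coefficients $Q_\ell$ for as much of the pool as the sample can dominate. The counter $W_\ell$ records how much of element $\ell$ has been accounted for, and elements with small counters are favoured in the next round.

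\begin{algorithm}[ht]
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{A pool $\nu$ with $K$ non-zero entries, an integer $T\ge1+\log_2K$, a probability vector $\pi$ on the support of $\nu$, and a choice $B\in\{G,H\}$}
\Output{Weights $\omega$ and a surrogate $\bar P$}
set $W_\ell=0$ for all $\ell$\;
\For{$t=1,2,\dots$, as long as $\min_\ell W_\ell<T$}{
put $\mu_\ell=2^{-W_\ell}/\sum_i2^{-W_i}$ and $q=(\mu+\pi)/2$\;
draw $i_1,\dots,i_c$ independently from $q$ and read these elements\;
put $\omega^t_\ell=\nu_\ell\,|\{j:i_j=\ell\}|/(cq_\ell)$\;
let $\alpha_-,\alpha_+$ be the extreme eigenvalues among $P_{i_1},\dots,P_{i_c}$\;
find $w^t_\ell\in[0,1]$ and $\alpha_-I\preceq Q^t_\ell\preceq\alpha_+I$ that maximise $\sum_\ell q_\ell w^t_\ell$ subject to $\sum_\ell\nu_\ell w^t_\ell B_\ell(Q^t_\ell)\preceq B[\omega^t,P]$\;
add $w^t_\ell$ to $W_\ell$ for all $\ell$\;
}
return $\omega=T^{-1}\sum_t\omega^t$ and $\bar P_\ell=W_\ell^{-1}\sum_tw^t_\ell Q^t_\ell$\;
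\caption{The adaptive sketch. All element indices run over the support of $\nu$. The default inputs are $T=\lceil1+\log_2K\rceil$ and uniform $\pi$.}
\label{alg:main}
\end{algorithm}

The maximisation uses only coefficients that have been read. It is a semidefinite program: replace $wQ$ and $wQ^{-1}$ by variables $U$ and $V$ subject to
\[
\alpha_-wI\preceq U\preceq\alpha_+wI,\qquad\begin{pmatrix}U&wI\\ wI&V\end{pmatrix}\succeq0 .
\]

\begin{theorem}\label{thm:dom}
For fixed inputs and any $P$, Algorithm \ref{alg:main} stops after at most $\frac{15}4T$ rounds on average. Its output $\bar P$ is a surrogate, the inequality
\[
B[\nu,\bar P]\preceq B[\omega,P]
\]
always holds, and $\E\omega_\ell\le\frac{15}4\nu_\ell$ for all $\ell$.
\end{theorem}

\begin{proof}
Each $\bar P_\ell$ is a convex combination of matrices with spectra in $[p_{\min},p_{\max}]$. At termination $W_\ell\ge T$, so Lemma \ref{lem:basic}(iii) gives
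\[
TB_\ell(\bar P_\ell)\preceq W_\ell B_\ell(\bar P_\ell)\preceq\sum_tw^t_\ell B_\ell(Q^t_\ell).
\]
Multiplying by $\nu_\ell$, summing over $\ell$ and using the constraint of each round proves the matrix inequality.

Now condition on the history before round $t$. Lemma \ref{lem:round}, applied to the true matrices $\nu_\ell B_\ell(P_\ell)$, provides weights $w$ that satisfy the matrix constraint with $Q_\ell=P_\ell$. To obtain a feasible point, set $w_\ell=0$ and $Q_\ell=\alpha_-I$ wherever the spectrum of $P_\ell$ leaves $[\alpha_-,\alpha_+]$. The expected $q$-measure of these indices is at most $2/(c+1)$, because a further draw from $q$ is exchangeable with the sample. For large $c_0$ the maximiser therefore satisfies $\E\sum_\ell q_\ell(1-w^t_\ell)\le1/8$. Since $\mu\le2q$, the quantity $\theta_t=\sum_\ell\mu_\ell w^t_\ell$ has conditional mean at least $3/4$.

Let $t_*$ be the number of rounds, and let $\Xi_t=\sum_\ell2^{-W_\ell}$ after round $t$. From $2^{-w}\le1-w/2$ on $[0,1]$ we get $\Xi_t\le\Xi_{t-1}\exp(-\theta_t/2)$. Initially $\Xi_0=K\le2^{T-1}$. For $t\le t_*$ some counter is below $T+1$, so $\Xi_t\ge2^{-T-1}$. Hence $\sum_{t\le t_*}\theta_t\le4T\log2$. The event $\{t\le t_*\}$ is determined before round $t$, and so
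\[
\tfrac34\,\E t_*\le4T\log2,\qquad\text{which gives}\quad\E t_*\le\tfrac{15}4T .
\]
Finally, $\omega^t_\ell$ has conditional mean $\nu_\ell$. The same reasoning gives $\E\omega_\ell=\nu_\ell\,\E t_*/T$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Draw a pool offline by Lemma \ref{lem:pool} or Lemma \ref{lem:fine}. For any $P_1,\dots,P_k\succ0$, run Algorithm \ref{alg:main} with $B=H$ and the default inputs, and solve \eqref{eq:sketch}. On average this takes $\mathcal{O}(\rho\log\rho)$ reads and $\mathcal{O}(\log\rho)$ semidefinite programs, each of size polynomial in $\rho$ and $d$. The output satisfies
\begin{gather}
\E\Bigl[p_{\min}\|D(u-\hat u)\|^2+p_{\max}^{-1}\|\sigma-\hat\sigma\|^2\Bigr]\le9\cE^2,\label{eq:H1}\\
\E\,|J-b^T\hat u|\le3\cE\sqrt J+5\cE^2.\label{eq:compl}
\end{gather}
If the pool is that of Lemma \ref{lem:fine}, define $\tilde P$ by Proposition \ref{prop:ext} and put
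\begin{equation}\label{eq:g}
\hat g_\ell=(\tilde P_\ell+P_\ell)^{-1}(\tilde P_\ell D_\ell\hat u+\hat\sigma_\ell).
\end{equation}
Then
\begin{equation}\label{eq:energy}
\E\,\|Du-\hat g\|_P^2\le9\cE^2 .
\end{equation}
Once the program \eqref{eq:logdet} on the pool has been solved, each $\hat g_\ell$ costs one read and linear algebra on matrices of order at most $\max(m,d)$.
\end{theorem}

\begin{proof}
For either pool $K=m^{\mathcal{O}(1)}$, so $T=\mathcal{O}(\log\rho)$ and the counts follow from Theorem \ref{thm:dom}. The same theorem gives the hypothesis of Lemma \ref{lem:dom}, and $\E\omega_\ell\le\frac{15}4\cdot\frac{16}{15}=4$. The vector $z_*$ is deterministic and $H_\ell(P_\ell)\succeq0$. By Lemmas \ref{lem:dom} and \ref{lem:basic}(ii),
\begin{equation}\label{eq:key}
e^TMe\le h,\qquad\E h\le4\cE^2 .
\end{equation}
In the norm whose square appears in \eqref{eq:H1}, the pair $(v_*,\tau_*)$ is within $\cE$ of $(u,\sigma)$. By \eqref{eq:M} it is within $\sqrt h$ of $(\hat u,\hat\sigma)$. Minkowski's inequality gives \eqref{eq:H1}.

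Next, Lemma \ref{lem:basic}(i), the pool identities and the Cauchy--Schwarz inequality give
\begin{align*}
|b^T(\hat u-v_*)|&=\Bigl|\sum_\ell\nu_\ell(X_\ell e)^TY_\ell z_*\Bigr|\le(e^TMe)^{1/2}(z_*^TMz_*)^{1/2}\\
&\le\sqrt{h(h+2J)}\le h+\sqrt{2Jh}.
\end{align*}
Taking expectations and using \eqref{eq:gal} proves \eqref{eq:compl}.

For \eqref{eq:energy}, put $a=\hat g-Du$, $a'=Pa$, $x=D(v_*-u)$ and $y=\tau_*-\sigma$. Equation \eqref{eq:g} becomes
\[
\tilde P^{1/2}(a-x)+\tilde P^{-1/2}(a'-y)=\tilde P^{1/2}Xe+\tilde P^{-1/2}Ye .
\]
The squared norm of the left side is at least $4(a-x)^T(a'-y)$. Since $e\in\cZ_0$, that of the right side equals $e^TG[\one,\tilde P]e$, which is at most $3e^TMe$ by Proposition \ref{prop:ext}. As $x^Ty=0$, we obtain
\begin{equation}\label{eq:local}
a^Ta'\le x^Ta'+a^Ty+\tfrac34e^TMe .
\end{equation}
Here $a^Ta'=\|a\|_P^2$ and $x^Ta'+a^Ty=a^T(Px+y)\le\|a\|_P\,\cE$. Therefore $\|a\|_P\le\cE+\frac12\sqrt{3h}$, whose root mean square is at most $(1+\sqrt3)\cE$.
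\end{proof}

Up to the constant and the flux term in $\cE$, the bound \eqref{eq:energy} is C\'ea's lemma for the fully assembled reduced system. In particular, if a family of coefficients admits spaces with $\cE\le\varepsilon_\rho\sqrt J$ throughout, then the method has relative error $\mathcal{O}(\varepsilon_\rho)$ in the energy norm, however fast $\varepsilon_\rho$ decays. Formula \eqref{eq:g} has the form of the local step of the LATIN method \cite{Ladeveze}. It relies on the reduced gradient where the true material is softer than the surrogate, and on the reduced flux where it is stiffer.

\subsection{Monotone laws}

Replace the first equation of \eqref{eq:fem} by $\sigma_\ell=\Gamma_\ell(D_\ell u)$. Assume that, for a known $\Lambda\ge1$, arbitrary $P_\ell\succ0$ and all $x,x'\in\R^d$,
\begin{equation}\label{eq:mono}
\begin{aligned}
(\Gamma_\ell(x)-\Gamma_\ell(x'))^T(x-x')&\ge\|x-x'\|^2_{P_\ell},\\
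\|\Gamma_\ell(x)-\Gamma_\ell(x')\|_{P_\ell^{-1}}&\le\Lambda\|x-x'\|_{P_\ell}.
\end{aligned}
\end{equation}
A strongly monotone Lipschitz map on a Euclidean space is bijective, so the solution exists and is unique. A read now returns $P_\ell$ and $\Gamma_\ell$, and $\cE$ is still defined by \eqref{eq:best}. We need a sample on which gradients and divergence-free fluxes remain nearly orthogonal.

\begin{proposition}\label{prop:orth}
Let $0<\varepsilon\le1/2$ and draw either pool. With $\mathcal{O}(\varepsilon^{-2}m\log^2(m/\varepsilon))$ reads on average one can find weights $\omega$, supported on the elements read, and a surrogate $\bar P$ such that $\E\omega_\ell\le20$, $G[\nu,\bar P]\preceq G[\omega,P]$ and
\[
|z^TE[\omega]z|\le\varepsilon\,z^TG[\omega,P]z\qquad\text{for all }z\in\cZ_0 .
\]
\end{proposition}

\begin{proof}
Fix the pool. We run Algorithm \ref{alg:main} repeatedly with $B=G$. Run $j$ returns $\omega^{(j)}$ and $\bar P^{(j)}$, and by Theorem \ref{thm:dom}
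\[
M_j\doteq G[\nu,\bar P^{(j)}]\preceq G[\omega^{(j)},P].
\]
Run $0$ has the default inputs. For $j\ge1$ put
\[
\check G_\ell=\nu_\ell M_{j-1}^{-1/2}G_\ell(\bar P^{(j-1)}_\ell)M_{j-1}^{-1/2},\qquad
\check E_\ell=\nu_\ell M_{j-1}^{-1/2}E_\ell M_{j-1}^{-1/2},
\]
so that $\sum_\ell\check G_\ell=I$. Use $\pi_\ell=\tr\check G_\ell/m$ and $T=\lceil600\varepsilon^{-2}\log(8mK)\rceil$. We claim that, with probability at least $1/2$,
\begin{equation}\label{eq:accept}
|z^TE[\omega^{(j)}]z|\le\tfrac\varepsilon3\,z^TM_{j-1}z\qquad\text{for all }z\in\cZ_0 .
\end{equation}

By Lemma \ref{lem:basic}(iii), $\check E_\ell=\check G_\ell^{1/2}Z\check G_\ell^{1/2}$ for a symmetric $Z$ with $\|Z\|\le1$. Also $\|\check G_\ell\|\le m\pi_\ell\le2mq_\ell$ in every round. Hence $\|\check E_\ell\|\le2mq_\ell$ and $\check E_\ell^2\preceq2mq_\ell\check G_\ell$. Each draw $i$ thus gives a martingale increment $\check E_i/q_i-\sum_\ell\check E_\ell$ of norm at most $3m$ and conditional second moment at most $2mI$.

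The matrix Freedman inequality \cite{Tropp} states that a sum of symmetric $m\times m$ martingale increments of norm at most $R$, with predictable quadratic variation at most $s^2I$, has norm at least $x$ with probability at most $2m\exp(-x^2/(2s^2+2Rx/3))$. Apply it to the draws made in the first $\min(t_*,16T)$ rounds, with $s^2=32mTc$ and $x=\varepsilon Tc/3$. The bound is at most $2m\exp(-\varepsilon^2T/600)\le1/4$. By Markov's inequality, $t_*>16T$ also has probability at most $1/4$. Outside these two events, $\pm(E[\omega^{(j)}]-(t_*/T)E[\nu])\preceq\frac\varepsilon3M_{j-1}$. The form $E[\nu]$ vanishes on $\cZ_0$, so \eqref{eq:accept} follows.

Condition \eqref{eq:accept} can be checked, and we repeat run $j$ until it holds. This at most doubles the bounds on the expected cost and on $\E\omega^{(j)}_\ell$. Let $R_0=\max_\ell\omega^{(0)}_\ell/\nu_\ell$, and let $L\ge1$ be the least integer with $2^{-L}R_0\le\varepsilon/3$. Since $\E R_0\le4K$, Jensen's inequality gives $\E L=\mathcal{O}(\log(K/\varepsilon))$. Return
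\[
\omega=\sum_{j=0}^L2^{j-L}\omega^{(j)},\qquad\bar P=\bar P^{(L)} .
\]
The bound on the reads follows, as does $M_L\preceq G[\omega,P]$. Averaging over the pool as well, $\E\omega_\ell\le4+2\cdot8=20$. For $z\in\cZ_0$, Lemma \ref{lem:basic}(iii) bounds the contribution of run $0$ to $|z^TE[\omega]z|$ by $2^{-L}R_0\,z^TM_Lz\le\frac\varepsilon3z^TG[\omega,P]z$. By \eqref{eq:accept}, the other runs contribute at most
\[
\frac\varepsilon3\sum_{j=1}^L2^{j-L}z^TG[\omega^{(j-1)},P]z\le\frac{2\varepsilon}3\,z^TG[\omega,P]z .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:mono}
Under \eqref{eq:mono}, an average of $\mathcal{O}(\Lambda^2\rho\log^2(\Lambda\rho))$ reads suffices for \eqref{eq:H1} with right side $\mathcal{O}(\Lambda^4\cE^2)$. With the pool of Lemma \ref{lem:fine} the same bound holds in \eqref{eq:energy}, where $\hat g_\ell$ now solves $\tilde P_\ell\hat g_\ell+\Gamma_\ell(\hat g_\ell)=\tilde P_\ell D_\ell\hat u+\hat\sigma_\ell$.
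\end{theorem}

\begin{proof}
Apply Proposition \ref{prop:orth} with $\varepsilon=1/(2\Lambda)$, and let $R=\mathrm{diag}(\sqrt{\omega_\ell}\,I_d)$. Since $G[\omega,P]\succ0$, the vectors $x=RP^{1/2}D\Psi r$ and $y=RP^{-1/2}\Phi s$ determine $r$ and $s$. Let $\Pi_1,\Pi_2$ be the orthogonal projections onto the spaces of such $x$ and such $y$. The proposition gives $2|x^Ty|\le\varepsilon(\|x\|^2+\|y\|^2)$, so $\|\Pi_2\Pi_1\|\le\varepsilon$.

Put $\gamma(x)=RP^{-1/2}(\Gamma(D\Psi r)-\sigma_0)$, where $\Gamma$ acts blockwise. By \eqref{eq:mono}, the map $\Pi_1(I-\Pi_2)\gamma$ is Lipschitz and strongly monotone on the range of $\Pi_1$, with constant $1-\varepsilon\Lambda=1/2$. Let $\hat x$ be its zero and $\hat y=\Pi_2\gamma(\hat x)$. These define $\hat z\in\cZ_1$ and depend only on elements that have been read.

Let $x_*,y_*$ correspond to $z_*$, and put $\chi=\gamma(x_*)-y_*$. Then
\[
\E\|\chi\|^2\le20\|\Gamma(Dv_*)-\tau_*\|_{P^{-1}}^2\le40\Lambda^2\cE^2 .
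\]
Since $(I-\Pi_2)\gamma(x_*)=(I-\Pi_2)\chi$, strong monotonicity gives $\|\hat x-x_*\|\le2\|\chi\|$. From $\hat y-y_*=\Pi_2(\gamma(\hat x)-\gamma(x_*)+\chi)$ we get $\|\hat y-y_*\|\le3\Lambda\|\chi\|$. Hence
\[
e^TMe\le e^TG[\omega,P]e\le13\Lambda^2\|\chi\|^2 .
\]
This replaces \eqref{eq:key}, and the first claim follows as before. For the second, the derivation of \eqref{eq:local} is unchanged with $a'=\Gamma(\hat g)-\sigma$. By \eqref{eq:mono} it gives $\|a\|_P^2\le(\Lambda+1)\cE\|a\|_P+\frac34e^TMe$, which completes the proof.
\end{proof}

\subsection{Convex laws}

Reading a whole pool removes the need for adaptivity and for an upper bound on the slopes. Let $\phi_\ell:\R^d\to\R$ be such that $\phi_\ell-\frac\mu2\|\cdot\|^2$ is convex, where $\mu>0$. A read returns $\phi_\ell$. Put $I_\nu(v)=\sum_\ell\nu_\ell\phi_\ell(D_\ell v)-b^Tv$, and let $u$ minimise $I_\one$ on $\R^n$. With $\phi^*_\ell$ the convex conjugate, define the local and the best total duality gap by
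\[
\gamma_\ell(v,\tau)=\phi_\ell(D_\ell v)+\phi^*_\ell(\tau_\ell)-\tau_\ell^TD_\ell v\ge0,\qquad
\mathcal{G}=\inf_{v\in\cS,\,\tau\in\cF}\sum_\ell\gamma_\ell(v,\tau).
\]
For linear laws, $\phi_\ell(x)=\frac12\|x\|^2_{P_\ell}$, we have $\mathcal{G}=\cE^2/2$ and may take $\mu=p_{\min}$.

\begin{theorem}\label{thm:convex}
Let $\nu$ be the pool of Lemma \ref{lem:pool}, and let $\hat u$ minimise $I_\nu$ on $\cS$. This takes at most $(2\rho+1)^2$ reads, all chosen offline, and $\mu\,\E\|D(u-\hat u)\|^2\le8\mathcal{G}$.
\end{theorem}

\begin{proof}
Fix $v\in\cS$ and $\tau\in\cF$. By \eqref{eq:pool}, $b^Tv'=\sum_\ell\nu_\ell\tau_\ell^TD_\ell v'$ for all $v'\in\cS$. The Fenchel--Young inequality then gives $I_\nu(\hat u)\ge-\sum_\ell\nu_\ell\phi^*_\ell(\tau_\ell)$. By strong convexity and \eqref{eq:pool},
\[
\tfrac\mu2\|D(v-\hat u)\|^2\le I_\nu(v)-I_\nu(\hat u)\le\sum_\ell\nu_\ell\gamma_\ell(v,\tau).
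\]
The same argument on $\R^n$ with unit weights gives
\begin{equation}\label{eq:gap}
\tfrac\mu2\|D(v-u)\|^2\le\sum_\ell\gamma_\ell(v,\tau).
\end{equation}
Combine the two bounds, use $\E\nu=\one$, and take the infimum over $v$ and $\tau$.
\end{proof}

For linear laws this is the sketched Galerkin system of \cite{LWKP}. Only the weights differ: they form a random version of an empirical cubature rule \cite{HCF}.

\section{Lower bounds}\label{sec:lower}

All examples in this section are instances of the algebraic model with $d=1$. The algorithm knows $D$, $b$, $\cS$ and $\cF$, and its computation is unrestricted.

\subsection{The form of the main theorem}

At least $\rho$ reads are needed. Take $D=I_\rho$, $b=\one$, $\cS=\R^\rho$ and $\cF=\{b\}$. Then $\cE=0$ and $u_\ell=1/P_\ell$, so \eqref{eq:H1} forces every element to be read.

The flux term in \eqref{eq:best} is needed. Take $n=1$, $D=\one\in\R^k$, $b=1$ and $\cS=\R$. The first term of \eqref{eq:best} vanishes and $u=1/\sum_\ell P_\ell$. A bound by a multiple of that term alone forces all $k$ elements to be read.

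The additional read in \eqref{eq:g} is needed, in the sense that $\hat g$ cannot be replaced by $D\hat u$ in \eqref{eq:energy}. Take $\cS=\R^2$, $b=(1,0)^T$, $D_kv=v_1$ and $D_\ell v=v_2-\ell v_1$ for $\ell<k$. Let $\cF$ consist of the $k$th unit vector. Put $P_k=P_{\ell_0}=1$ for a hidden $\ell_0<k$, and $P_\ell=\eta$ otherwise. The trial vector $v=(1,\ell_0)^T$ has squared residual at most $\eta k^3$. As $\eta\to0$, any $\hat u$ with energy error $\mathcal{O}(\cE)$ therefore converges to $v$ in mean square. It thus identifies $\ell_0$, and this unstructured search takes $\Omega(k)$ reads.

\subsection{Non-adaptive sampling}

Fix $C\ge1$ and put $\eta=10^{-4}/(C\rho)$. Consider a chain of $\rho$ links in series, each made of $\rho$ parallel resistors, with one more resistor joining the two ends. In terms of the voltage drops $v\in\R^\rho$ across the links,
\[
D_{ij}v=v_i\quad(i,j\in[\rho]),\qquad D_0v=\eta^{-1/2}\,\one^Tv,\qquad b=\one .
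\]
Let $\cS=\R^\rho$, and let $\cF$ consist of the fluxes
\[
\tau_{ij}=\lambda_j,\qquad\tau_0=\eta^{1/2}(1-\one^T\lambda),\qquad\lambda\in\R^\rho ,
\]
all of which satisfy $D^T\tau=b$. We write $\mathbf{e}_i$ for the unit vectors of $\R^\rho$, and note that
\begin{equation}\label{eq:shunt}
\eta\|Dv\|^2\ge(\one^Tv)^2 .
\end{equation}
An algorithm is \emph{non-adaptive} if the set of elements it reads depends only on its random seed. The proof below hides a saddle point in the array $(P_{ij})$. Finding a strict saddle point of a matrix is a classical problem in which linearly many adaptive queries suffice \cite{BCFSSS}.

\begin{theorem}\label{thm:nonadaptive}
Suppose that a non-adaptive algorithm satisfies $p_{\min}\E\|D(u-\hat u)\|^2\le C\cE^2$ on this network for all coefficients with values in $[\eta,1/\eta]$. Then it makes at least $\rho^2/2$ reads on average.
\end{theorem}

\begin{proof}
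Otherwise some $(i_0,j_0)$ is read with probability less than $1/2$. For $x\in\{1,2\}$ put $P_{i_0j_0}=x$ and $P_{ij_0}=1/\eta$ for $i\neq i_0$. Give every other element, including element $0$, the value $\eta$. Consider the trial pair
\[
v=\frac{\mathbf{e}_{i_0}}{1+x},\qquad\lambda=\frac{x\,\mathbf{e}_{j_0}}{1+x}.
\]
Its residual vanishes except on the elements $(i_0,j)$ with $j\ne j_0$ and $(i,j_0)$ with $i\neq i_0$. Its square sums to $(\rho-1)\eta(1+x^2)/(1+x)^2\le\rho\eta$. By Lemma \ref{lem:basic}(ii), both $\cE^2$ and $\eta\|D(u-v)\|^2$ are at most $\rho\eta$. From \eqref{eq:shunt} we obtain
\[
\E\Bigl(\one^T\hat u-\frac1{1+x}\Bigr)^2\le2(C+1)\rho\eta\le4C\rho\eta .
\]
Run the algorithm on both inputs with the same seed. With probability more than $1/2$ the outputs coincide, and then the two squared errors add up to at least $\frac12(\frac12-\frac13)^2=\frac1{72}$. Hence $8C\rho\eta\ge1/144$, contrary to the choice of $\eta$.
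\end{proof}

Theorem \ref{thm:convex} matches this bound. For constant $C$ the contrast in the example is only $\mathcal{O}(\rho^2)$.

\subsection{General convex laws}

For general convex laws, adaptivity no longer improves the order.

\begin{theorem}\label{thm:convexlower}
Suppose that an algorithm, possibly adaptive, satisfies $\eta\,\E\|D(u-\hat u)\|^2\le C\mathcal{G}$ on the same network for all $\eta$-strongly convex laws. Then on some input it makes at least $\rho^2/2$ reads on average.
\end{theorem}

\begin{proof}
Let $\phi_0(x)=\eta x^2/2$ and
\[
\phi_{ij}(x)=\frac\eta2x^2+\frac1{2\eta}\max(x-a_{ij},0)^2 .
\]
The first input has $a=0$. For it the pair $v=0$, $\lambda=\mathbf{e}_1$ has total gap at most $\rho\eta/2$. If fewer than $\rho^2/2$ reads are made on average on this input, then some $(i_0,j_0)$ is read with probability less than $1/2$.

The second input differs only in $a_{i_0j_0}=-1$. For it take $v=-\mathbf{e}_{i_0}$ and $\lambda=2\mathbf{e}_{j_0}$. The gap is $\eta/2$ on each $(i_0,j)$ with $j\neq j_0$, and at most $2\eta$ on each $(i,j_0)$ with $i\neq i_0$. On $(i_0,j_0)$ it is at most $5\eta/2$, since $\phi^*_{i_0j_0}(2)\le2\eta-2$. It vanishes elsewhere.

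For both inputs the total gap is thus at most $3\rho\eta$. By \eqref{eq:gap} and \eqref{eq:shunt},
\[
\E(\one^T\hat u-\one^Tv)^2\le2(3C+6)\rho\eta\le18C\rho\eta .
\]
The two values of $\one^Tv$ are $0$ and $-1$, while with a common seed the outputs coincide with probability more than $1/2$. Hence $36C\rho\eta\ge1/4$, a contradiction.
\end{proof}

\section{Conclusions}

When both the solution and the flux are reduced to dimension $\rho$, a linear elliptic model can be solved quasi-optimally from an average of $\mathcal{O}(\rho\log\rho)$ of its coefficients, at any contrast and on any mesh. The sample does not approximate the reduced stiffness matrix. It dominates the residual matrix of a surrogate coefficient, and to be this small in the worst case it must be chosen adaptively. For monotone laws, contrast between elements remains free, and the cost depends only on the conditioning within an element.

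Two questions remain open. We do not know whether the factor $\log\rho$ is necessary. We also make no claim of practical speed for the adaptive method: its semidefinite programs are expensive, the fine pool has a size of high polynomial degree, and we have not bounded the offline cost. Replacing these programs by ordinary linear algebra would be the natural next step.

\end{document}
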